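\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\UF}{\mathcal{U}}
\renewcommand{\S}{\mathcal{S}}
\renewcommand{\vec}{\mathbf}
\newcommand{\p}{\vec p}
\newcommand{\q}{\vec q}
\newcommand{\eps}{\varepsilon}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\Eq}{Eq}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\begin{flushleft}
{\Large\bfseries Approximating Lexicographic Equilibria using Weighted Matrix Games}

\medskip
Claude. Autonomous unpublished manuscript
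\end{flushleft}

\section*{Abstract}
Games with probability distributions as payoffs were proposed by Rass, K\"onig
and Schauer as a model of defense against advanced persistent threats. Their
approximation theorem concerns finite zero-sum games whose losses are bounded,
and are either categorical or have piecewise polynomial densities. It says that
such a game can be replaced by a real matrix game whose equilibria lie as close
as desired to lexicographic equilibria of the original game. We give a short
proof. The real game is a weighted sum of the matrices that define the
lexicographic order, and the weights are found by induction, starting from the
least important matrix. The induction step adds two saddle-point inequalities
and takes a limit. No distribution is smoothed, truncated or rounded. Two small
examples show that encoding the payoffs as digit strings does not in general
approximate the equilibria, and that the error in the theorem cannot always be
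made zero.

\section{Introduction}
The damage caused by an attack is rarely known as a single number. Rass, K\"onig
and Schauer \cite{RKS} therefore let each pair of a defense and an attack
determine a whole loss distribution, and prefer the distribution with the
lighter tail. This preference is lexicographic: the chance of the worst damage
is compared first, and smaller damages only break ties. The main theorem of
\cite{RKS}, called the approximation theorem there, connects these games to
ordinary matrix games, and thereby to the standard algorithms for solving them.

The obstacle to proving it is that players randomize. Finitely many
distributions are easily labeled by real numbers in the correct order. An
equilibrium, however, depends on comparisons between mixtures, and the labels
need not get those right.

\subsection{Related Work}
The tail order and the associated games go back to \cite{Rass1,Rass2}. B\"urgin,
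Epperlein and Wirth \cite{BEW} showed that such a game may have no saddle point
with respect to this order, even for categorical losses. In response, the weaker
concept of a lexicographic Nash equilibrium was introduced in \cite{Tail}; see
also the overview \cite{Revisited}. The corrected version of \cite{RKS} states
the approximation theorem for this concept, and this is the version that we
prove. Solving a lexicographic game one level at a time, by a sequence of linear
programs, is the approach of \cite{RWK}. Our Lemma \ref{lem:nested} rests on
that idea.

The only earlier argument for the theorem that we know is in the appendix of
\cite{RKS}, which builds on \cite{Rass2}. It mollifies each distribution,
truncates it, replaces it by a Taylor polynomial, rounds the coefficients, and
concatenates their digits into one real number. It then infers that equilibria
carry over because these numbers are ordered like the distributions. Section
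\ref{sec:application} shows that this last inference is not valid in general.

Our induction step is a classical device. Mills \cite{Mills} proved that the
right derivative at $t=0$ of the value of a matrix game $\vec M+t\vec C$ is the
value of $\vec C$ played on the optimal strategies of $\vec M$. The matching
statement about limits of solutions underlies Tikhonov regularization for nested
monotone variational inequalities \cite{FPSL,LPS}. We claim no novelty for this
two-level principle, and we prove the form of it that we need.

\subsection{Our Contribution}
A lexicographic game is given by finitely many real matrices, listed by
importance. We reduce the approximation theorem to one question about them:
\begin{quote}
\textbf{How should these matrices be weighted, so that solving their weighted
sum nearly amounts to solving them one after another?}
\end{quote}
The answer is to work backwards. All matrices but the first are merged into one
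matrix $\vec C$, which only has to work on the equilibria of the first. After
that, a small multiple of $\vec C$ is added to the first matrix. This has three
advantages:
\begin{enumerate}
  \item The four successive approximations of the distributions, their error
      estimates and the digit encoding all disappear. The proof uses only
      compactness and von Neumann's minimax theorem.
  \item Categorical losses, piecewise polynomial densities and games containing
      both are handled by the same argument.
  \item The conclusion holds for \emph{every} equilibrium of the real game, and
      the nearby lexicographic equilibrium is an exact one of the original game.
\end{enumerate}
Like the theorem itself, the proof gives no numerical bound on the weights.

\subsection{Organization of the paper}
Section \ref{sec:prelim} recalls the facts on matrix games that we use, and
Section \ref{sec:example} sets up an example. Section \ref{sec:model} describes
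the model, and Section \ref{sec:approx} states the theorem. Section
\ref{sec:general} extends it to other loss models, Section \ref{sec:application}
completes the example, and Sections \ref{sec:discussion} and
\ref{sec:conclusion} discuss the result. The proof is in the appendix, which is
independent of the example and of Sections
\ref{sec:general}--\ref{sec:conclusion}.

\section{Preliminaries and Notation}\label{sec:prelim}
Player 1, the defender, has the action set $AS_1=\set{1,\ldots,n}$ and
minimizes. Player 2, the attacker, has the action set $AS_2=\set{1,\ldots,m}$
and maximizes. Their mixed strategies form the simplices $\S(AS_1)$ and
$\S(AS_2)$, and $K_0=\S(AS_1)\times\S(AS_2)$ is the set of strategy profiles.
For $\vec M\in\R^{n\times m}$, we write $\vec M(\p,\q)=\p^T\vec M\q$. The
relation $\vec x\leq_{lex}\vec y$ means that $\vec x=\vec y$, or that $\vec x$
is smaller in the first coordinate where the two differ.

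By a \emph{domain} we mean a product $K=P\times Q$ of nonempty polytopes
$P\subseteq\S(AS_1)$ and $Q\subseteq\S(AS_2)$. Let $\Eq(\vec M;K)$ be the set of
equilibria of $\vec M$ on $K$, that is, of profiles $(\p,\q)\in K$ with
$\vec M(\p,\q')\leq\vec M(\p,\q)\leq\vec M(\p',\q)$ for all $(\p',\q')\in K$.
The middle term can be dropped, since the choices $\p'=\p$ and $\q'=\q$ restore
it. Thus, for $(\p,\q)\in K$,
\begin{equation}\label{eqn:saddle}
  (\p,\q)\in\Eq(\vec M;K)\iff
  \vec M(\p,\q')\leq\vec M(\p',\q)\quad\text{for all }(\p',\q')\in K.
\end{equation}
We use the minimax theorem \cite{vN} in the following standard form, obtained by
taking the vertices of $P$ and $Q$ as pure strategies. Equilibria exist, all of
them have the same payoff $v$, and
\begin{equation}\label{eqn:product}
  \Eq(\vec M;K)=
  \Bigl\{\p\in P:\max_{\q'\in Q}\vec M(\p,\q')\leq v\Bigr\}\times
  \Bigl\{\q\in Q:\min_{\p'\in P}\vec M(\p',\q)\geq v\Bigr\}.
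\end{equation}
The extrema are attained at vertices, so $\Eq(\vec M;K)$ is again a domain. We
can therefore solve several games in succession, and define recursively
\[
  \Eq(\vec M_1,\ldots,\vec M_d;K)
  :=\Eq\bigl(\vec M_2,\ldots,\vec M_d;\Eq(\vec M_1;K)\bigr).
\]
This set is a domain, and in particular nonempty.

\section{A Running Example}\label{sec:example}
Suppose that 20 experts rate three defenses against two attacks, on a damage
scale from 4 (worst) down to 1. Table \ref{tbl:votes} lists their votes, and
division by 20 turns each cell into a loss distribution.

\begin{table}[h!]
\centering
\caption{\textbf{Numbers of votes for the damages $(4,3,2,1)$}}\label{tbl:votes}
\smallskip
\begin{tabular}{|c|c|c|}
\hline
 & \textbf{Attack 1} & \textbf{Attack 2}\\\hline
\textbf{Defense 1} & $(6,6,5,3)$ & $(4,6,5,5)$\\\hline
\textbf{Defense 2} & $(4,4,5,7)$ & $(6,4,5,5)$\\\hline
\textbf{Defense 3} & $(5,7,6,2)$ & $(5,3,6,6)$\\\hline
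\end{tabular}
\end{table}

Let the matrices $\vec A_1,\ldots,\vec A_4$ hold the probabilities of the
damages $4,3,2,1$, in this order. With $s=q_1-q_2\in[-1,1]$, the rescaled
payoffs $g_k=20\,\vec A_k(\p,\q)-5$ are
\begin{equation}\label{eqn:example}
  g_1=(p_1-p_2)s,\qquad g_2=p_1-p_2+2p_3s,\qquad g_3=p_3,\qquad
  g_4=-g_1-g_2-g_3.
\end{equation}
It is tempting to read each cell as a decimal number, such as $0.6653$, and to
solve the resulting real game. We will see in Section \ref{sec:application} that
this recommends the wrong defense.

\section{Modeling Losses and Optimal Defenses}\label{sec:model}
\subsection{Losses and Preferences}
\begin{defn}[Losses and Preference, cf.\ \cite{RKS}]\label{def:loss}
The set $\F$ consists of the distribution functions of those bounded random
variables $L\geq1$ that are categorical (take finitely many values), or have a
density that is piecewise polynomial with finitely many pieces. For bounded
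$L\sim F$ and $L'\sim F'$, we write $F\preceq F'$ if
$E(L^\nu)\leq E((L')^\nu)$ for all sufficiently large $\nu\in\N$.
\end{defn}
The densities in \cite{RKS} are also required to be continuous, which we do not
need. Discrete losses are treated there as categorical; those with infinitely
many values are covered in Section \ref{sec:arbitrary}.

A game is a matrix $\vec A=(F_{ij})\in\F^{n\times m}$. Throughout, $a>1$ is
chosen so that $[1,a]$ contains the supports of all entries. The outcome of a
profile is the mixture
\begin{equation}\label{eqn:mixture}
  F(\p,\q)=\sum_{i,j}p_iq_jF_{ij}.
\end{equation}
Borrowing a word from \cite{RKS}, we call real $n\times m$ matrices
$\vec A_1,\ldots,\vec A_d$ a \emph{stack} for $\vec A$ if, for any two profiles,
\[
  F(\p,\q)\preceq F(\p',\q')\iff
  \bigl(\vec A_k(\p,\q)\bigr)_{k=1}^d\leq_{lex}
  \bigl(\vec A_k(\p',\q')\bigr)_{k=1}^d.
\]
The usual stacks consist of the probabilities of the categories in descending
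order \cite{RKS}, or of derivatives of the densities with alternating signs
\cite[Proposition 4.3]{Tail}. For completeness we verify both at once, with a
tail estimate as in \cite[Lemma 8]{BEW}. This only serves to set up the
equilibrium concept; the appendix works with whichever stack is given.

\begin{lem}\label{lem:stack}
Every game $\vec A\in\F^{n\times m}$ has a stack.
\end{lem}
\begin{proof}
Let $a=x_0>x_1>\cdots>x_N=1$ include all atoms and all endpoints of polynomial
pieces, and let $D$ bound the degrees. A linear combination $\mu$ of the loss
distributions has a polynomial density $f$ between consecutive points. For
$r=0,\ldots,N$ in turn, list the numbers
\[
  \mu(\set{x_r}),\quad f(x_r-),\quad -f'(x_r-),\quad\ldots,\quad
  (-1)^Df^{(D)}(x_r-).
\]
This list is linear in $\mu$ and vanishes only for $\mu=0$. Let $\vec A_k$ hold
the $k$-th listed number of each entry of $\vec A$.

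Now let $\mu\neq0$ be a difference of two mixtures. By symmetry, it suffices to
show that its moments are eventually positive if its first nonzero listed number
is positive. If that number is the mass at $x_r$, put $c=x_r$. Otherwise, it is
a positive multiple of the lowest nonzero coefficient of $f$ in powers of
$x_r-x$, and we take $c$ slightly below $x_r$. In both cases, $\mu$ is
nonnegative on $[c,\infty)$ and has positive mass there. By dominated
convergence,
\[
  c^{-\nu}\int x^\nu\,d\mu\;\geq\;
  \mu([c,\infty))-\int_{[1,c)}(x/c)^\nu\,d\abs{\mu}
  \;\longrightarrow\;\mu([c,\infty))>0.\qedhere
\]
\end{proof}
Zero matrices can be deleted from a stack. For categorical losses, this leaves
just the probabilities of the categories, as in Section \ref{sec:example}.

\subsection{Games and Equilibria}
The concept of a lexicographic equilibrium is due to \cite{Tail}, and is
described in words in \cite{RKS}. We formalize it as follows: a player who gains
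in some goal by deviating can be made to lose in a more important one.

\begin{defn}[Lexicographic Equilibrium]\label{def:lex}
Fix a stack $\vec A_1,\ldots,\vec A_d$ for $\vec A$. A profile $(\p^*,\q^*)$
with payoffs $v_k=\vec A_k(\p^*,\q^*)$ is a \emph{lexicographic equilibrium} if
the following hold for every $k$:
\begin{enumerate}
  \item for each $\p\in\S(AS_1)$ with $\vec A_k(\p,\q^*)<v_k$, there are
      $\ell<k$ and $\q\in\S(AS_2)$ with $\vec A_\ell(\p,\q)>v_\ell$;
  \item for each $\q\in\S(AS_2)$ with $\vec A_k(\p^*,\q)>v_k$, there are
      $\ell<k$ and $\p\in\S(AS_1)$ with $\vec A_\ell(\p,\q)<v_\ell$.
\end{enumerate}
\end{defn}
For $k=1$, the two conditions say that $(\p^*,\q^*)$ is an ordinary equilibrium
of $\vec A_1$. The equilibria that we approximate have a stronger property,
which we state in Section \ref{sec:discussion}.

\section{Approximation of Optimal Defenses}\label{sec:approx}
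Closeness to an equilibrium is measured both in the strategies and in the
resulting loss distribution.

\begin{defn}[Approximate Equilibrium, cf.\ \cite{RKS}]\label{def:approx}
A profile $(\tilde\p,\tilde\q)$ is an \emph{$(\eps,\delta)$-approximate
lexicographic equilibrium} of $\vec A$ if some lexicographic equilibrium
$(\p^*,\q^*)$ of $\vec A$ satisfies
\begin{enumerate}
  \item $\norm{(\tilde\p,\tilde\q)-(\p^*,\q^*)}_\infty<\eps$, and
  \item $\norm{F(\tilde\p,\tilde\q)-F(\p^*,\q^*)}_{L^1}<\delta$.
\end{enumerate}
\end{defn}

We can now state the theorem of \cite{RKS}, together with the form of the real
game that our proof supplies.

\begin{thm}[Approximation Theorem]\label{thm:main}
Let $\eps,\delta>0$, and let $\Gamma_1=\vec A\in\F^{n\times m}$ be a zero-sum
game. Then there is a zero-sum game $\Gamma_2=\vec B\in\R^{n\times m}$ all of
whose equilibria are $(\eps,\delta)$-approximate lexicographic equilibria of
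$\Gamma_1$. This holds for every choice of the stack
$\vec A_1,\ldots,\vec A_d$, and one can take
\[
  \vec B=w_1\vec A_1+\cdots+w_d\vec A_d
  \qquad\text{with suitable weights }1=w_1>\cdots>w_d>0.
\]
\end{thm}

\begin{rem}
In \cite{RKS}, the tolerance $\delta$ also absorbs an error from smoothing the
entries. If the approximate outcome is formed from functions $\tilde F_{ij}$
with $\|\tilde F_{ij}-F_{ij}\|_{L^1}\leq\delta/2$, then every mixture
\eqref{eqn:mixture} changes by at most $\delta/2$. Theorem \ref{thm:main} with
$\delta/2$ in place of $\delta$ therefore covers this reading too.
\end{rem}

\section{Generalizations and Special Cases}\label{sec:general}
The appendix uses only that the $F_{ij}$ are distribution functions on $[1,a]$,
and that Definition \ref{def:lex} refers to some finite list of real matrices.
This gives two extensions.

\subsection{Arbitrary Bounded Losses}\label{sec:arbitrary}
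For general distributions on $[1,a]$, the order $\preceq$ is not total
\cite{BEW}. The hyperreal embedding of \cite{RKS} still compares any two of
them, once a free ultrafilter $\UF$ on $\N$ is fixed: we put $F\preceq_\UF F'$
if $\set{\nu:E(L^\nu)\leq E((L')^\nu)}\in\UF$. On the mixtures of Section
\ref{sec:model}, this relation equals $\preceq$, by the proof of Lemma
\ref{lem:stack}. The next result is an instance of the classical fact that total
vector orders are lexicographic \cite{HW}.

\begin{prop}
With $\preceq_\UF$ in place of $\preceq$, every matrix of probability
distributions on $[1,a]$ has a stack, and Theorem \ref{thm:main} holds for it.
\end{prop}
\begin{proof}
Let $L_{ij}\sim F_{ij}$, and let $C$ be the set of $\vec X\in V=\R^{n\times m}$
with $\{\nu:\sum_{i,j}X_{ij}E(L_{ij}^\nu)\geq0\}\in\UF$. This is a convex cone
with $C\cup(-C)=V$. We show by induction on $\dim V$ that any such cone equals
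$\set{\vec X:\vec 0\leq_{lex}(\lambda_1(\vec X),\ldots,\lambda_d(\vec X))}$ for
some linear forms $\lambda_k$. If $C=V$, the zero form will do. Otherwise,
$\vec 0$ is a boundary point of $C$, so some form $\lambda_1\neq0$ is
nonnegative on $C$. If $\lambda_1(\vec X)>0$, then $-\vec X\notin C$ and hence
$\vec X\in C$. The remaining forms come from the cone $C\cap\ker\lambda_1$ in
$\ker\lambda_1$, and are extended linearly to $V$. Taking
$\vec X=\p'\q'^T-\p\q^T$ shows that the coefficient matrices of the $\lambda_k$
are a stack. The appendix now applies unchanged.
\end{proof}

\subsection{Infinite Stacks}
The kernel density estimates in \cite{RKS} lead to an infinite sequence
$\vec A_1,\vec A_2,\ldots$ of matrices of derivatives. Definition \ref{def:lex}
still makes sense for it. Choose $d$ so that the first $d$ matrices span all the
others. Each of the first $d$ payoffs is constant on
$\Eq(\vec A_1,\ldots,\vec A_d;K_0)$, hence so is each later payoff, and solving
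further games does not shrink this set. By Lemma \ref{lem:nested}, its points
satisfy Definition \ref{def:lex} for every $k$. So the theorem holds for the
infinite sequence, with $\vec B$ built from its first $d$ members.

\section{Example Application}\label{sec:application}
We return to the game \eqref{eqn:example}. A lexicographic equilibrium exists by
Lemma \ref{lem:nested}. It must be an equilibrium for $g_1$, so it has $p_1=p_2$
and $s=0$, and hence $g_1=g_2=0$. If $p_3$ were positive, the defender could
switch to $(\frac12,\frac12,0)$, which lowers $g_3$ and keeps $g_1=g_2=0$
against every reply. The unique lexicographic equilibrium is therefore
\[
  \p^*=(\tfrac12,\tfrac12,0),\qquad\q^*=(\tfrac12,\tfrac12).
\]

Take any weights $w_1>w_2>w_3>w_4$. Up to a positive factor and an additive
constant, the payoff of $\sum_kw_k\vec A_k$ is $g_1+t(g_2+\tau g_3)$, where
\[
  t=\frac{w_2-w_4}{w_1-w_4}\in(0,1),\qquad
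  \tau=\frac{w_3-w_4}{w_2-w_4}\in(0,1).
\]
The three defenses then cost $s+t$, $-s-t$ and $2ts+t\tau$, respectively.
\begin{itemize}
  \item Let $\tau>2t$. The strategy $\p^*$ costs $0$ for every $s$, and $s=-t$
      is the only choice that makes all three costs nonnegative. So the value is
      $0$, and every equilibrium has $s=-t$. The third cost is then positive,
      which forces $p_3=0$. Since the interior point $s=-t$ must be a best
      reply, $p_1=p_2$. The equilibrium is thus unique, and its distance from
      $(\p^*,\q^*)$ is $t/2$.
  \item Let $\tau<2t$, and put $v=t(\tau-2t)/(1+2t)<0$. The strategy
      $(0,2t,1)/(1+2t)$ costs $v$ for every $s$. Against
      $s=-t(1+\tau)/(1+2t)$, the defenses cost $-v$, $v$ and $v$. So this $s$ is
      optimal, and defense 1 is not a best reply to it. Every equilibrium thus
      has $p_1=0$, and distance at least $\frac12$ from $(\p^*,\q^*)$.
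\end{itemize}
Fixing $\tau$ first and then making $t$ small, which is the order followed in
our proof, leads to the first case. Concatenating the vote counts in digit
blocks of equal length gives weights $w_k=\theta^k$ with $0<\theta<1$. Then
\[
  \tau=\frac{\theta}{1+\theta}
  \leq\frac{\theta(1+\theta)}{1+\theta+\theta^2}=t,
\]
so the second case occurs however long the blocks are. Yet the six concatenated
numbers are ordered exactly like the six distributions.

Agreement of the two orders on the entries therefore does not make equilibria
carry over, even approximately. The construction in \cite{RKS} concatenates
Taylor coefficients instead of vote counts, so the example concerns the
inference drawn there, and not the particular matrix built there.

\section{Discussion}\label{sec:discussion}

\begin{quote}\textbf{How much depends on the wording of Definition
\ref{def:lex}?}\end{quote}
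Little does. The proof approximates points of
$\Eq(\vec A_1,\ldots,\vec A_d;K_0)=P_d\times Q_d$, so the theorem holds for any
equilibrium concept that admits these points. At such a point, a deviation
within $P_d$ changes none of the $d$ payoffs. Every other deviation $\p$ meets a
reply $\q$ for which $F(\p,\q)$ is strictly $\preceq$-larger than the
equilibrium outcome. Indeed, the reply found in the proof of Lemma
\ref{lem:nested} has $(\p,\q)\in K_{\ell-1}$, so it raises payoff $\ell$ and
leaves all earlier ones unchanged. The symmetric statement holds for the
attacker. One cannot go further and ask for $\preceq$-saddle points, since these
need not exist \cite{BEW}.

\begin{quote}\textbf{Can the approximation be made exact?}\end{quote}
Not always, whatever the form of $\vec B$. Consider the $2\times2$ game in which
the damages 3 and 2 have probabilities $(2+p_2s)/6$ and $(2-s)/6$, where
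$s=q_1-q_2$, and damage 1 takes the remaining mass. The equilibria of the first
level are given by $p_2=0$ and $s\geq0$. If $s>0$, the attacker gains on the
second level by moving to $s=0$, and no reply then changes the first payoff. So
$((1,0),(\frac12,\frac12))$ is the only lexicographic equilibrium. If it is an
equilibrium of a real matrix $(b_{ij})$, then $b_{11}=b_{12}$, and
$b_{2j}\geq b_{1j}$ for some $j$. Row 1 and column $j$ then form another
equilibrium of $(b_{ij})$, which is not a lexicographic equilibrium.

\section{Conclusion}\label{sec:conclusion}
Once the preference is written in lexicographic coordinates, the approximation
theorem is a statement about finitely many real matrices. It follows by
iterating the fact that the equilibria of a slightly perturbed zero-sum game lie
near those equilibria of the unperturbed game that are optimal for the
perturbation. The distributions enter only through a one-line continuity
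estimate.

\section*{Appendix: Proof of the Approximation Theorem \ref{thm:main}}
The first lemma identifies the profiles to be approximated, and the second one
approximates them.

\begin{lem}\label{lem:nested}
Every $(\p^*,\q^*)\in\Eq(\vec A_1,\ldots,\vec A_d;K_0)$ is a lexicographic
equilibrium.
\end{lem}
\begin{proof}
Put $K_k=\Eq(\vec A_k;K_{k-1})$ for $k=1,\ldots,d$, and write
$K_k=P_k\times Q_k$. The profile lies in every $K_k$, so
$v_k=\vec A_k(\p^*,\q^*)$ is the value of $\vec A_k$ on $K_{k-1}$. If
$\vec A_k(\p,\q^*)<v_k$, then $\p\notin P_{k-1}$, since $\q^*\in Q_k$. As
$\p\in P_0$, there is an $\ell<k$ with $\p\in P_{\ell-1}\setminus P_\ell$. By
\eqref{eqn:product}, some $\q\in Q_{\ell-1}$ has $\vec A_\ell(\p,\q)>v_\ell$.
The argument for player 2 is symmetric.
\end{proof}

\begin{lem}\label{lem:weights}
Let $K$ be a domain, let $\vec M_1,\ldots,\vec M_d\in\R^{n\times m}$, and let
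$U\subseteq\R^{n+m}$ be an open set containing
$\Eq(\vec M_1,\ldots,\vec M_d;K)$. Then there are weights $1=w_1>\cdots>w_d>0$
with $\Eq(\sum_kw_k\vec M_k;K)\subseteq U$.
\end{lem}
\begin{proof}
We use induction on $d$, the case $d=1$ being trivial. For $d>1$, put
$K'=\Eq(\vec M_1;K)$. The induction hypothesis, applied to
$\vec M_2,\ldots,\vec M_d$ on the domain $K'$, gives a weighted sum $\vec C$ of
these matrices with $\Eq(\vec C;K')\subseteq U$. It suffices to show that
$\Eq(\vec M_1+t\vec C;K)\subseteq U$ for all small $t>0$.

If this fails, there are positive $t_r\to0$ and equilibria $(\p_r,\q_r)\notin U$
of $\vec M_1+t_r\vec C$ on $K$. Since $K\setminus U$ is compact, we may assume
that they converge to some $(\p,\q)\in K\setminus U$. By \eqref{eqn:saddle},
\begin{equation}\label{eqn:perturbed}
  \vec M_1(\p_r,\q')+t_r\vec C(\p_r,\q')\leq
  \vec M_1(\p',\q_r)+t_r\vec C(\p',\q_r)
  \qquad\text{for all }(\p',\q')\in K.
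\end{equation}
Letting $r\to\infty$ shows that $(\p,\q)\in K'$. Now take any $(\p',\q')\in K'$.
As an equilibrium of $\vec M_1$ on $K$, it satisfies
$\vec M_1(\p',\q_r)\leq\vec M_1(\p_r,\q')$, again by \eqref{eqn:saddle}. Adding
this to \eqref{eqn:perturbed} cancels $\vec M_1$, and division by $t_r$ leaves
\[
  \vec C(\p_r,\q')\leq\vec C(\p',\q_r).
\]
In the limit, $\vec C(\p,\q')\leq\vec C(\p',\q)$ for all $(\p',\q')\in K'$.
Hence $(\p,\q)\in\Eq(\vec C;K')\subseteq U$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\eta=\min\set{\eps,\delta/(a(n+m))}$, and let $U$ be the open
$\eta$-neighborhood of $\Eq(\vec A_1,\ldots,\vec A_d;K_0)$ in the maximum norm.
Lemma \ref{lem:weights} gives a matrix $\vec B=\sum_kw_k\vec A_k$ whose
equilibria all lie in $U$. By Lemma \ref{lem:nested}, each such equilibrium
$(\tilde\p,\tilde\q)$ is at distance less than $\eta\leq\eps$ from a
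lexicographic equilibrium $(\p^*,\q^*)$. The two outcomes agree outside $[1,a]$,
and $0\leq F_{ij}\leq1$, so
\begin{align*}
  \norm{F(\tilde\p,\tilde\q)-F(\p^*,\q^*)}_{L^1}
  &\leq a\sum_{i,j}\abs{\tilde p_i\tilde q_j-p_i^*q_j^*}\\
  &\leq a\bigl(\norm{\tilde\p-\p^*}_1+\norm{\tilde\q-\q^*}_1\bigr)
  <a(n+m)\eta\leq\delta.\qedhere
\end{align*}
\end{proof}

\end{document}
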